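# The Critical Inertial Parameter of Stochastic Coordinate Proximal Inertial Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantees for stochastic coordinate proximal inertial gradient descent with $m$ blocks stop at the inertial parameter $\beta=\sqrt m$. We ask where the algorithm itself stops converging. For smooth convex problems the answer is exactly $\beta=m$. If $\beta<m$ and the constant stepsize is small enough, the iterates converge almost surely, and the last iterate has the rate $O(1/k)$ in probability. No coercivity is needed, and the result holds even though the expected objective value can tend to infinity. If $\beta\ge m$, then for every stepsize there is a strongly convex quadratic on which the algorithm diverges exponentially with probability one. For composite problems we prove the same convergence results for $\beta$ up to order $m/\log m$, and the non-ergodic rate $o(1/k)$ in expectation for $\beta<\sqrt m$. The main tool is a Lyapunov function that integrates the gradients of the Moreau envelopes over all scales.

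**Index Terms:** Proximal inertial gradient descent; heavy-ball method; block coordinate descent; non-ergodic convergence rates; heavy tails; Moreau envelope.

## I. Introduction

We consider the block composite problem
$$\min_{x=(x_1,\dots,x_m)}\{F(x):=f(x)+g(x)\},\qquad g(x)=\sum_{i=1}^m g_i(x_i),\tag{1}$$
with $m\ge2$ finite-dimensional blocks. Here $f$ is convex with $L$-Lipschitz gradient, each $g_i$ is proper, closed and convex, and $F$ has a minimizer. The stochastic coordinate proximal inertial gradient descent (PIGD) of Sun, Qiao and Li [1] draws independent uniform indices $i_k\in\{1,\dots,m\}$ and sets
$$x^{k+1}_{i_k}=\mathbf{prox}_{\gamma g_{i_k}}\big[x^k_{i_k}-\gamma\nabla_{i_k}f(x^k)+\beta(x^k_{i_k}-x^{k-1}_{i_k})\big].\tag{2}$$
The other blocks are unchanged. We take constant parameters $\gamma>0$, $\beta\ge0$ and a deterministic start $x^{-1}=x^0\in\operatorname{dom}F$.

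The stepsize rule of [1] is $\gamma<2(1-\beta/\sqrt m)/L$. It permits inertial parameters larger than one, up to $\sqrt m$. *Is $\sqrt m$ the limit of the algorithm, or only of its analysis?* For $g\equiv0$ and small $\gamma L$ we obtain the following answer.

| Inertial parameter | Sample paths | Expected objective gap |
|---|---|---|
| $\beta<\sqrt m$ | converge | $o(1/k)$ |
| $\sqrt m\le\beta<m$ | converge, with gap $O(1/k)$ in probability | can tend to $\infty$ if $\beta>\sqrt m$ |
| $\beta\ge m$ | can diverge almost surely | can tend to $\infty$ |

### A. Interpretation by Random Stepsizes

As observed in [2], the inertial term in (2) acts only when $i_k=i_{k-1}$. Call a maximal stretch of equal indices a *run*. A run has length $j$ with probability $(m-1)m^{-j}$. If $\beta>1$, $g\equiv0$ and the gradient is frozen, this run amounts to one coordinate step with stepsize of order $\gamma\beta^j$. That stepsize has a finite $p$-th moment exactly when $\beta^p<m$. Its variance becomes infinite at $\sqrt m$, and its mean at $m$.

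This picture suggests the threshold, but it proves neither half of the result. Above $\sqrt m$, the objective gap and the squared distance can both explode in expectation, so the usual Lyapunov functions fail. In the other direction, an infinite mean does not force divergence. If the coupling between blocks is removed from our divergent example, the algorithm reaches the minimizer in finitely many steps.

### B. Related Works

PIGD combines the heavy-ball method [3] with a proximal step [4]. The closest results are in [1] and [2]. For (2), the paper [1] proves a best-iterate residual bound, and a linear rate under quadratic growth for one specially chosen small $\beta$. It leaves the non-ergodic sublinear rate open. For $g\equiv0$ and $\beta<\sqrt m$, the paper [2] proves a linear rate under quadratic growth. It also proves the rate $O(1/k)$ in expectation, assuming that the mean squared distance to the solutions stays bounded.

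Momentum on random coordinates is studied for quadratics in [6]. For $\beta=0$, almost sure convergence and the rate $o(1/k)$ are known [7], [8]. Random relaxations larger than two are allowed in [9] under a second-moment condition. Randomized schedules for the full-gradient heavy-ball method are designed in [10].

Stochastic gradient methods with infinite variance are analyzed in [11]–[14]. There the noise need not vanish at a solution, and convergence comes from stepsizes that decay or depend on the horizon. In (2) the stepsize is fixed, and the algorithm generates the heavy tail itself. We know of no earlier convergence theorem for (2) with $\beta\ge\sqrt m$, and of no almost sure threshold for it.

Several ingredients come from earlier work.

- The shifted sequence $z^k$ below adapts the heavy-ball change of variables in [5].
- Integrals of powers of Yosida approximations define the interpolation classes of D. Brézis [20]. We use such an integral as a stochastic Lyapunov function, through a classical majorization argument [21].
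- Our moving envelope parameter plays the role of the moving comparison point in last-iterate analyses such as [22].
- Heavy tails in random linear recursions were studied in [15], [16], and for stochastic gradient descent in [17]. Step 1 of Appendix H follows ideas of [16].
- The instability is related to the Derrida–Hilhorst singularity for products of positive random matrices [18], [19]. Our matrices have signed, discrete entries, and we argue directly.

### C. Contribution and Organization

1. **The exact threshold.** For smooth convex problems, a small constant stepsize guarantees almost sure convergence if and only if $\beta<m$ (Theorems 1 and 4).

2. **Non-ergodic rates without second moments.** If $1<p\le2$ and $\beta^p<m$, the gap in the smooth case is $O(1/k)$ in $L^{p/2}$, with dimension-free constants. This fails if $\beta^p>m$. Under quadratic growth the same stepsizes give a linear rate.

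3. **The composite case.** The convergence results hold for all convex $g_i$ when $\beta$ is at most a constant times $m/\log m$. For $\beta<\sqrt m$ we prove the non-ergodic rate left open in [1], over its whole range of constant stepsizes.

Section II develops the tools, Section III proves convergence, and Section IV proves divergence. Section V concludes. The longer proofs are in the appendices.

## II. Lyapunov Motivation and Technical Lemmas

In Lemmas 3–7 and in the convergence proofs we replace $F$ by $\gamma(F-\min F)$. Thus
$$\gamma=1,\qquad \min F=0,$$
and $L$ stands for $\gamma L$. The theorems are stated in the original scale.

We fix $p\in(1,2]$ and put $q=p/2$. In Sections II and III and their proofs, $c$ and $C$ are positive constants that depend only on $(m,\beta,p)$ and may change between lines. In particular, they do not depend on the scales $T$ and $\tau$ introduced below. We write $\mathbb E_k$ for expectation given $i_0,\dots,i_{k-1}$, and $\operatorname{dist}(x)$ for the distance from $x$ to $\arg\min F$. Let $R=\operatorname{dist}(x^0)$.

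### A. A Functional of the Moreau Envelopes

For a proper closed convex function $h$ and $t>0$, let
$$h_t(x)=\min_u\Big\{h(u)+\frac{\|u-x\|^2}{2t}\Big\}=\max_v\Big\{\langle v,x\rangle-h^*(v)-\frac t2\|v\|^2\Big\}.$$
This function is jointly convex in $(t,x)$. Its gradient $\nabla h_t(x)=(x-\mathbf{prox}_{th}x)/t$ is $1/t$-Lipschitz and belongs to $\partial h(\mathbf{prox}_{th}x)$; see [23]. The second formula gives
$$\partial_t h_t(x)=-\tfrac12\|\nabla h_t(x)\|^2.\tag{3}$$
The norm $\|\nabla h_t(x)\|$ is continuous and non-increasing in $t$, and it vanishes only at minimizers of $h$. Since $\min F=0$,
$$\|\nabla F_t(x)\|^2\le 2F_t(x)/t\le\operatorname{dist}(x)^2/t^2.\tag{4}$$

Our basic functional is
$$V_h^{t_0,t_1}(x):=\int_{t_0}^{t_1}\|\nabla h_t(x)\|^p\,dt .$$
For $p=2$, (3) gives $V_F^{0,\infty}=2F$, the classical Lyapunov function. For smaller $p$, the functional is less sensitive to rare long steps. A displacement $v$ changes $\nabla h_t$ by at most $\|v\|/t$, and $t^{-p}$ is integrable at infinity precisely when $p>1$. The next lemma converts descent of all the envelopes into descent of $V$.

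**Lemma 1.** *Let $a\ge0$ and $b>0$ be continuous on $[t_0,t_1]$, with $b$ non-increasing, and let $\Delta'=b-a$. Then $w=b^{q-1}$ is non-decreasing, and*
$$\int_{t_0}^{t_1}a^q\,dt\le\int_{t_0}^{t_1}b^q\,dt+q\Big[w(t_0)\Delta(t_0)-w(t_1)\Delta(t_1)+\int_{t_0}^{t_1}\Delta\,dw\Big].$$

*Proof.* Concavity gives $a^q\le b^q-qw\Delta'$. Integrate by parts. ∎

**Lemma 2.** *Let $T\ge1$, $V_h=V_h^{1,T}$ and $s=\|\nabla h_1(x)\|$. Then, for every $v$,*
$$V_h(\mathbf{prox}_hx)\le V_h(x)-qs^p+2qs\|\nabla h_T(x)\|^{p-1},\tag{5}$$
$$V_h(x+v)\le V_h(x)+\frac{6}{p-1}\|v\|(s+\|v\|)^{p-1}.\tag{6}$$

### B. One-Step Estimates

Let $\beta<m$ and $\eta=1/(m-\beta)$. Define
$$d^k=x^k-x^{k-1},\qquad y^k=\mathbf{prox}_g[x^k-\nabla f(x^k)+\beta d^k],$$
$$z^k=x^k+\beta\eta\,d^k,\qquad \delta_k=\|y^k-x^k\|+\|d^k\|.$$
These quantities are known before $i_k$ is drawn. Iteration (2) replaces $x^k_{i_k}$ by $y^k_{i_k}$, and $d^k$ has at most one nonzero block.

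**Lemma 3.** *Let $\beta<m$ and $L\le2$. For $t\ge1$ and $x^*\in\arg\min F$,*
$$\mathbb E_kF_t(z^{k+1})\le F_t(z^k)-\tfrac\eta2\|\nabla F_t(z^k)\|^2+C\delta_k^2/t,\tag{7}$$
$$\mathbb E_k\|z^{k+1}-x^*\|^2\le\|z^k-x^*\|^2-2\eta F(y^k)+C\delta_k^2,\tag{8}$$
$$\mathbb E_kF(x^{k+1})\le(1-\tfrac1m)F(x^k)+\tfrac1mF(y^k)+\delta_k^2,\tag{9}$$
$$F(y^k)\le F_t(z^k)+Ct\delta_k^2.\tag{10}$$

**Lemma 4.** *In the setting of Lemma 3, suppose $\sum_k\delta_k^2<\infty$ almost surely. Then, almost surely, $\sum_kF(x^k)<\infty$ and $x^k$ converges to a minimizer.*

## III. Convergence Rates

We use the following assumption, in which $c_0=1/20000$.

**A:** $1<p\le2$, and one of the following holds:

- (i) $g\equiv0$ and $\beta^p<m$;
- (ii) $g$ is arbitrary and $\beta^p\le c_0(p-1)m$.

We split the envelope parameters at a level $T\ge1$, and put $r_k=\|\nabla F_T(z^k)\|$. The large scales need only $\beta<m$. We use the convention $\nabla F_\infty=0$.

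**Lemma 5.** *Let $\beta<m$, $L\le2$ and $T\le\tau\le\infty$. Then*
$$\mathbb E_kV_F^{T,\tau}(z^{k+1})\le V_F^{T,\tau}(z^k)-c\,r_k^p+CT^{1-p}\delta_k^p+C\delta_k\|\nabla F_\tau(z^k)\|^{p-1}.$$

The small scales supply the complementary estimate.

**Lemma 6.** *Suppose **A** holds and $L\le T^{-2}$. There are functions $A_k$ of $(x^k,x^{k-1})$ with $0\le A_k\le CT\delta_k^p$ and*
$$\mathbb E_kA_{k+1}\le A_k-c\,\delta_k^p+Cr_k^p+CT^{-1}\delta_k^p.$$

Our Lyapunov function is
$$\xi_k^\tau:=A_k+\Theta\,V_F^{T,\tau}(z^k).$$

**Lemma 7.** *Suppose **A** holds. There are $\Theta$ and $T_0$, depending only on $(m,\beta,p)$, such that for $T\ge T_0$, $L\le T^{-2}$ and $T\le\tau\le\infty$,*
$$\mathbb E_k\xi^\tau_{k+1}\le\xi^\tau_k-c\,\delta_k^p-r_k^p+C\|\nabla F_\tau(z^k)\|^p,\qquad \xi_0^\tau\le CTR^p.\tag{11}$$

*Proof.* Add Lemma 6 to $\Theta$ times Lemma 5, choosing $\Theta$ so that $r_k^p$ has coefficient at most $-1$. By Young's inequality, the mixed term is at most a small multiple of $\delta_k^p$ plus $C\|\nabla F_\tau(z^k)\|^p$. Then choose $T_0$ to absorb the terms containing $T^{1-p}$ and $T^{-1}$. The forward-backward map is nonexpansive, so $\delta_0\le2R$. With (4), this bounds $\xi_0^\tau$. ∎

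### A. Sublinear Rates under General Convexity

**Theorem 1.** *Suppose **A** holds. There are $\gamma_0,C>0$, depending only on $(m,\beta,p)$, with the following property. If $\gamma L\le\gamma_0$, then almost surely $x^k$ converges to a minimizer and $\sum_k(F(x^k)-\min F)<\infty$. Moreover, for all $k\ge0$,*
$$\Big(\mathbb E\big[(F(x^k)-\min F)^{p/2}\big]\Big)^{2/p}\le\frac{C}{k+1}\Big(\frac{R^2}{\gamma}+F(x^0)-\min F\Big).\tag{12}$$

By Markov's inequality, with probability at least $1-\zeta$ the gap at iteration $k$ is at most $\zeta^{-2/p}$ times the right side of (12).

When $g\equiv0$, every $\beta<m$ satisfies **A** for some $p>1$. For general $g$ and $m\ge3$, take $p=1+1/\ln m$. Then $\beta^p\le e\beta$ for $\beta\le m$, so Theorem 1 applies whenever
$$\beta\le\frac{c_0\,m}{e\ln m}.$$
We have not optimized $c_0$ or $\gamma_0$. Below $\sqrt m$, no small constant is needed.

**Theorem 2.** *Let $g$ be arbitrary, $\beta<\sqrt m$ and $\gamma<2(1-\beta/\sqrt m)/L$. Then $x^k$ converges almost surely to a minimizer, and*
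$$\mathbb EF(x^k)-\min F=o(1/k).$$

### B. Linear Rate under Optimal Strong Convexity

**Theorem 3.** *In the setting of Theorem 1, suppose $F(x)-\min F\ge\nu\operatorname{dist}(x)^2$ for all $x$ and some $\nu>0$. Then*
$$\mathbb E\big[(F(x^k)-\min F)^{p/2}\big]=O(\omega^k)$$
*for some $\omega\in(0,1)$. The gap also decays geometrically almost surely.*

Neither $\beta$ nor the bound on $\gamma$ depends on $\nu$.

## IV. Sharpness of the Thresholds

In this section $g\equiv0$, the blocks are scalars, $\beta>1$, and
$$f(x)=\frac{\lambda}{2\gamma}\big(\|x\|^2-2\rho x_1x_2\big),\qquad 0<\lambda\le\gamma L/2,\quad 0\le\rho<1.\tag{13}$$
This function is strongly convex and has an $L$-Lipschitz gradient. Every run starts with zero inertial term. Hence a run of length $j$ on block 1 multiplies $x_1-\rho x_2$ by $\varphi_j$, where
$$\varphi_{-1}=\varphi_0=1,\qquad \varphi_{j+1}=(1+\beta-\lambda)\varphi_j-\beta\varphi_{j-1}.$$
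The same holds for block 2 and $x_2-\rho x_1$.

For small $\lambda$, the characteristic polynomial $(t-1)(t-\beta)+\lambda t$ has roots $1<t_-<t_+<\beta$, and $t_+\to\beta$ as $\lambda\to0$. Thus
$$\varphi_j=c_-t_-^j+c_+t_+^j,\qquad c_+=\frac{1-\lambda-t_-}{t_+-t_-}<0.\tag{14}$$

### A. Divergence of Moments

**Proposition 1.** *Let $\beta^p>m$. For all $\gamma,L>0$, there is a function (13) for which $\mathbb E[f(x^k)^{p/2}]\to\infty$ whenever $x_1^0\ne0$.*

*Proof.* Take $\rho=0$ and $\lambda$ so small that $t_+^p>m$. With probability $m^{-k}$ the first $k$ indices equal 1, and then $x_1^k=\varphi_kx_1^0$. By (14), $m^{-k}|\varphi_k|^p\to\infty$. ∎

For $\sqrt m<\beta<m$, this proposition and Theorem 3 give a quadratic on which $f(x^k)\to0$ geometrically almost surely, while $\mathbb Ef(x^k)\to\infty$.

### B. Almost Sure Divergence

Call a discrete real random variable $Q$ *$\kappa$-critical*, where $0<\kappa<1$, if:

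- it has an atom at zero, a positive atom and a negative atom;
- $\mathbb E|Q|^\kappa=1$, and $\mathbb E|Q|^s<1$ for $0<s<\kappa$.

**Lemma 8.** *Let $\beta\ge m$, and let $\mathbb P(\ell=j)=(m-1)m^{-j}$ for $j\ge1$. There are arbitrarily small $\lambda>0$ for which $\varphi_\ell$ is $\kappa$-critical for some $\kappa\in(0,1)$.*

Alternating updates of the first two blocks lead to the recursion
$$a_n=\rho a_{n-1}+Q_n(a_{n-2}-\rho a_{n-1}),\qquad \rho=1-\epsilon.\tag{15}$$
When $Q_n=0$, the pair $(a_{n-1},a_n)$ becomes a multiple of $(1,\rho)$. The next lemma describes the growth between two such events.

**Lemma 9.** *Let $Q_1,Q_2,\dots$ be independent copies of a $\kappa$-critical variable, and let $N=\min\{n\ge0:Q_{n+1}=0\}$. Start (15) from $(a_{-1},a_0)=(1,\rho)$ and put $Z(\epsilon)=a_N$. Then $\mathbb E\log|Z(\epsilon)|>0$ for a set of $\epsilon\in(0,1)$ of positive measure.*

**Theorem 4.** *Let $\beta\ge m$. For all $\gamma,L>0$, there is a function (13) such that, for Lebesgue-almost every $x^0$,*
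$$\liminf_{k\to\infty}\frac1k\log\big(\|x^k\|+\|x^{k-1}\|\big)>0\quad\text{almost surely}.$$

## V. Conclusion

On smooth convex problems, stochastic coordinate PIGD has two thresholds. Convergence of the expected objective value is lost beyond $\sqrt m$. Almost sure convergence and the non-ergodic $O(1/k)$ rate in probability hold exactly for $\beta<m$. These results concern stability, and they do not say that large inertia accelerates the method.

For composite problems, we have located the almost sure threshold between $\max\{\sqrt m,\,cm/\log m\}$ and $m$, where $c$ is an absolute constant. Its exact value is not determined here.

## Appendix A. Proof of Lemma 2

*Proof of (5).* We may assume $s>0$. Put $x^+=\mathbf{prox}_hx$, so that $x-x^+\in\partial h(x^+)$ and $\|x-x^+\|=s$.

The vector $u=\nabla h_t(x^+)$ lies in $\partial h(x^+-tu)$. Monotonicity of $\partial h$ gives $\langle u,x-x^+\rangle\ge\|u\|^2$. By convexity of $h_t$,
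$$\Delta(t):=2h_t(x^+)-2h_t(x)\le0.$$
Since $h_1(x^+)\le h(x^+)=h_1(x)-s^2/2$, we have $\Delta(1)\le-s^2$. Convexity also gives $-\Delta(T)\le2s\|\nabla h_T(x)\|$.

Apply Lemma 1 with $a=\|\nabla h_t(x^+)\|^2$ and $b=\|\nabla h_t(x)\|^2$, for which (3) gives $\Delta'=b-a$. Dropping the nonpositive Stieltjes integral yields (5).

*Proof of (6).* Let $\sigma=\|v\|>0$, and take
$$a=\|\nabla h_t(x+v)\|^2,\qquad b=\|\nabla h_t(x)\|^2+\sigma^2/t^2,$$
$$\Delta=2h_t(x+v)-2h_t(x)-\sigma^2/t.$$
Again $\Delta'=b-a$. Convexity and smoothness of $h_t$ give $-3\sigma\sqrt b\le\Delta\le2\sigma\sqrt b$. A change of variable gives
$$\int_1^T\sqrt b\,d(b^{q-1})\le\frac{2-p}{p-1}\,b(1)^{(p-1)/2}.$$
The bracket in Lemma 1 is therefore at most
$$\Big(5+\frac{2(2-p)}{p-1}\Big)\sigma\, b(1)^{(p-1)/2}\le\frac5{p-1}\sigma(s+\sigma)^{p-1}.$$
Finally, $\int_1^Tb^q\,dt\le V_h(x)+\sigma^p/(p-1)$. ∎

## Appendix B. Proofs of Lemmas 3 and 4

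*Lemma 3.* Put $G^k=x^k-y^k+\beta d^k$. We have $z^{k+1}-z^k=\eta(md^{k+1}-\beta d^k)$ and $\mathbb E_kd^{k+1}=(y^k-x^k)/m$. Hence
$$\mathbb E_kz^{k+1}=z^k-\eta G^k,\qquad \|G^k\|+\|z^{k+1}-z^k\|+\|y^k-z^k\|\le C\delta_k.\tag{16}$$
The definition of $y^k$ gives $G^k-\nabla f(x^k)\in\partial g(y^k)$. By convexity and smoothness of $f$, for every $u$,
$$F(u)\ge F(y^k)+\langle G^k,u-y^k\rangle-\tfrac L2\delta_k^2\ge F(y^k)+\langle G^k,u-z^k\rangle-C\delta_k^2.\tag{17}$$
Taking $u=x^*$ and using (16) proves (8). Adding $\|u-z^k\|^2/(2t)$ to (17) and minimizing over $u$ proves (10).

Next let $v=\nabla F_t(z^k)$ and $u=z^k-tv$. Since $v\in\partial F(u)$,
$$F(y^k)\ge F(u)+\langle v,y^k-z^k\rangle+t\|v\|^2.$$
Adding (17) and dividing by $t\ge1$ gives
$$\langle G^k,v\rangle\ge\|v\|^2-C\delta_k\|v\|/t-C\delta_k^2/t\ge\tfrac12\|v\|^2-C\delta_k^2/t.$$
The descent lemma for $F_t$ and (16) now give (7).

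For (9), separability gives $\mathbb E_kg(x^{k+1})=(1-\frac1m)g(x^k)+\frac1mg(y^k)$. Also
$$\mathbb E_kf(x^{k+1})\le f(x^k)+\tfrac1m\langle\nabla f(x^k),y^k-x^k\rangle+\tfrac L{2m}\delta_k^2,$$
and the inner product is at most $f(y^k)-f(x^k)$. ∎

*Lemma 4.* We use the Robbins–Siegmund theorem [24]. If nonnegative adapted sequences satisfy $\mathbb E_kX_{k+1}\le X_k-Y_k+Z_k$, and $\sum Z_k<\infty$ almost surely, then almost surely $X_k$ converges and $\sum Y_k<\infty$.

Applied to (8), it shows that $\|z^k-x^*\|$ converges and $\sum F(y^k)<\infty$. Applied next to (9), it gives $\sum F(x^k)<\infty$.

Since $z^k-x^k\to0$, almost surely $\|x^k-x^*\|$ converges for every $x^*$ in a countable dense subset of $\arg\min F$. It then converges for every minimizer. The sequence is bounded, and its cluster points are minimizers by lower semicontinuity. Taking $x^*$ to be a cluster point finishes the proof. ∎

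## Appendix C. Proof of Lemma 5

If $\delta_k=0$, then $z^{k+1}=z^k$ is a minimizer and there is nothing to prove. Otherwise let $\tau<\infty$, let $\sigma$ be a large constant multiple of $\delta_k$, and set
$$a=\mathbb E_k\|\nabla F_t(z^{k+1})\|^2,\qquad b=\|\nabla F_t(z^k)\|^2+\sigma^2/t^2,$$
$$\Delta=2\mathbb E_kF_t(z^{k+1})-2F_t(z^k)-\sigma^2/t.$$
The conditional expectation is a finite average, so (3) gives $\Delta'=b-a$. By (7) and the choice of $\sigma$,
$$\Delta(t)\le-\eta\|\nabla F_t(z^k)\|^2-\sigma^2/(2t)\le-c\,b(t)\qquad(t\ge1).$$
Convexity of $F_\tau$ and (16) give $-\Delta(\tau)\le C\delta_k\sqrt{b(\tau)}$. By Jensen's inequality and Lemma 1,
$$\mathbb E_kV_F^{T,\tau}(z^{k+1})\le\int_T^\tau a^q\,dt\le\int_T^\tau b^q\,dt-c\,b(T)^q+C\delta_k\,b(\tau)^{(p-1)/2}.$$
Here $b(T)^q\ge r_k^p$, and
$$\int_T^\tau b^q\,dt\le V_F^{T,\tau}(z^k)+\frac{\sigma^pT^{1-p}}{p-1},$$
$$b(\tau)^{(p-1)/2}\le\|\nabla F_\tau(z^k)\|^{p-1}+(\sigma/T)^{p-1}.$$
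This proves the claim for finite $\tau$. By (4), we may let $\tau\to\infty$. ∎

## Appendix D. Proof of Lemma 6

Define
$$\mathcal G_t(x)=\frac{x-\mathbf{prox}_{tg}[x-t\nabla f(x)]}t,\qquad \Gamma_k=\|\mathcal G_T(x^k)\|.$$
The point $u=\mathbf{prox}_{TF}x$ satisfies $u=\mathbf{prox}_{Tg}[x-T\nabla f(u)]$. Nonexpansiveness gives $\|\mathcal G_T(x)\|\le(1+TL)\|\nabla F_T(x)\|$. Since $\nabla F_T$ is $1/T$-Lipschitz,
$$\Gamma_k\le2r_k+C\delta_k/T.$$
It is therefore enough to prove the lemma with $\Gamma_k$ in place of $r_k$.

*Case (i).* Here $\Gamma_k=\|\nabla f(x^k)\|$. Put $\theta=\beta m^{-1/p}<1$. Since $d^k$ has at most one nonzero block, Minkowski's inequality and convexity give
$$\mathbb E_k\|d^{k+1}\|^p\le(\theta\|d^k\|+\Gamma_k)^p\le\theta\|d^k\|^p+(1-\theta)^{1-p}\Gamma_k^p.$$
Also $\delta_k\le\Gamma_k+(1+\beta)\|d^k\|$. Thus $A_k=\|d^k\|^p$ has the required properties.

*Case (ii).* Define
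$$U(x)=\sum_{i=1}^m\int_1^T\|[\mathcal G_t(x)]_i\|^p\,dt,\qquad A_k=U(x^k)+\tfrac1{16}\|d^k\|^p.$$
Fix $k$, and put
$$h^i=g_i+\langle\nabla_if(x^k),\cdot\rangle,\qquad s_i=\|[\mathcal G_1(x^k)]_i\|,\qquad v_i=\beta\|d_i^k\|.$$
Then $\nabla h^i_t(x_i^k)=[\mathcal G_t(x^k)]_i$, so $U(x^k)=\sum_iV_{h^i}(x_i^k)$ in the notation of Lemma 2.

Since $y_i^k=\mathbf{prox}_{h^i}(x_i^k+\beta d_i^k)$, nonexpansiveness gives
$$\|y_i^k-\mathbf{prox}_{h^i}x_i^k\|\le v_i,\qquad \|\nabla h_1^i(\mathbf{prox}_{h^i}x_i^k)\|\le s_i.$$
In particular $s_i\le C\delta_k$, and so $A_k\le CT\delta_k^p$. Applying (5) and then (6),
$$V_{h^i}(y_i^k)\le V_{h^i}(x_i^k)-\tfrac12s_i^p+2s_i\Gamma_k^{p-1}+Kv_i(s_i+v_i)^{p-1},\qquad K=\frac6{p-1}.$$
If $v_i\le s_i/(16K)$, the last term is at most $s_i^p/8$. Otherwise it is at most $K(17K)^{p-1}v_i^p\le612v_i^p/(p-1)$, because $(102/u)^u\le102$ for $0<u\le1$. Young's inequality gives $2s_i\Gamma_k^{p-1}\le s_i^p/8+C\Gamma_k^p$. Hence
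$$V_{h^i}(y_i^k)\le V_{h^i}(x_i^k)-\tfrac14s_i^p+\tfrac{612}{p-1}v_i^p+C\Gamma_k^p.$$

We also have $\|y_i^k-x_i^k\|^p\le2s_i^p+2v_i^p$ and $\sum_iv_i^p=\beta^p\|d^k\|^p$. Averaging over $i_k$ gives
$$\mathbb E_k\Big[\sum_iV_{h^i}(x_i^{k+1})+\tfrac1{16}\|d^{k+1}\|^p\Big]\le A_k-\frac1{8m}\sum_is_i^p-\Big(\frac1{16}-\frac{613\beta^p}{(p-1)m}\Big)\|d^k\|^p+C\Gamma_k^p.$$
By **A**, the coefficient in parentheses is at least $1/32$. Since $\delta_k\le\sum_is_i+(1+\beta)\|d^k\|$, the right side is at most $A_k-c\delta_k^p+C\Gamma_k^p$.

It remains to update the frozen gradient. For $t\ge1$,
$$\|[\mathcal G_t(x^{k+1})]_i-\nabla h_t^i(x_i^{k+1})\|\le L\delta_k,\qquad \|\nabla h_t^i(x_i^{k+1})\|\le s_i+\delta_k\le C\delta_k.$$
Thus $U(x^{k+1})\le\sum_iV_{h^i}(x_i^{k+1})+CTL\delta_k^p$. Since $TL\le T^{-1}$, the lemma follows. ∎

## Appendix E. Proof of Theorem 1

Let $T\ge T_0$ and $L\le T^{-2}$. We choose $T$ in Step 3 and then set $\gamma_0=T^{-2}$.

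Inequality (11) with $\tau=\infty$ gives $\sum_k\mathbb E\delta_k^p<\infty$. Since $p\le2$, we have $\sum_k\delta_k^2<\infty$ almost surely. Lemma 4 proves the almost sure statements.

For the rate, put
$$u_k=\mathbb E[F_T(z^k)^q],\qquad e_k=\mathbb E\delta_k^p,\qquad \Sigma_K=\sum_{k<K}(T+K-k)^{-q}e_k.$$

*Step 1: the steps control the gap.* Fix $K$ and let $t_k=T+\eta(K-k)$. Convexity in $t$ and (3) give $F_t-\frac\eta2\|\nabla F_t\|^2\le F_{t+\eta}$. For $k<K$, (7) therefore implies
$$\mathbb E_kF_{t_{k+1}}(z^{k+1})\le F_{t_k}(z^k)+\frac{C\delta_k^2}{T+K-k}.$$
Apply conditional Jensen and the subadditivity of $u\mapsto u^q$, take expectations, and sum over $k$. With (4), we obtain
$$u_K\le CR^p(T+K)^{-q}+C\Sigma_K.\tag{18}$$

*Step 2: the gap controls the steps.* Let $T\le\tau<\infty$. By (3), (4) and Hölder's inequality,
$$\|\nabla F_\tau\|^p\le\tau^{-q}(2F_T)^q,\qquad V_F^{T,\tau}\le\tau^{1-q}(2F_T)^q.$$
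Since $A_k\le C\tau\delta_k^p$, it follows that $\tau^{-1}\mathbb E\xi_k^\tau\le Ce_k+C\tau^{-q}u_k$. Inserting these bounds in (11), we get, for a small constant $c_1>0$,
$$\mathbb E\xi_{k+1}^\tau\le\exp(-c_1/\tau)\,\mathbb E\xi_k^\tau-ce_k+C\tau^{-q}u_k.$$
Iterate this inequality and use $\xi_K^\tau\ge0$. With $w_j(\tau)=\exp(-c_1j/\tau)$, the result is
$$\sum_{k<K}w_{K-k}(\tau)e_k\le CTR^pw_K(\tau)+C\tau^{-q}\sum_{k<K}w_{K-k}(\tau)u_k.\tag{19}$$

For $\alpha\in\{q,p\}$ and $j\ge0$,
$$c(T+j)^{-\alpha}\le\int_T^\infty\tau^{-1-\alpha}w_j(\tau)\,d\tau\le C(T+j)^{-\alpha}.$$
The lower bound comes from the range $\tau\ge T+j$. The upper bound holds because the integral is at most $C\min\{T^{-\alpha},j^{-\alpha}\}$. Integrating (19) against $\tau^{-1-q}d\tau$ therefore gives
$$\Sigma_K\le CTR^p(T+K)^{-q}+C\sum_{k<K}(T+K-k)^{-p}u_k.\tag{20}$$

*Step 3: closing the estimates.* By (18) and (20),
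$$u_K\le C_1TR^p(T+K)^{-q}+C_1\sum_{k<K}(T+K-k)^{-p}u_k.$$
Moreover,
$$\sum_{k<K}(T+K-k)^{-p}(T+k)^{-q}\le C_2T^{1-p}(T+K)^{-q},\tag{21}$$
because each term is at most $(T+\min\{k,K-k\})^{-p}(T+K/2)^{-q}$.

The constants $C_1,C_2$ do not depend on $T$. Fix $T\ge T_0$ with $C_1C_2T^{1-p}\le1/2$. Induction on $K$ gives
$$u_K\le2C_1TR^p(T+K)^{-q}.$$

Now $T$ depends only on $(m,\beta,p)$ and can be absorbed in $C$. Since $e_K\le(T+1)^q\Sigma_{K+1}$, (20) and (21) give $u_K+e_K\le CR^p(K+1)^{-q}$. Finally, (9), (10) and conditional Jensen yield
$$\mathbb E[F(x^{k+1})^q]\le(1-\tfrac1m)^q\,\mathbb E[F(x^k)^q]+u_k+Ce_k.\tag{22}$$
Hence $\mathbb E[F(x^k)^q]\le C(R^2+F(x^0))^q(k+1)^{-q}$. In the original scale, this is (12). ∎

## Appendix F. Proofs of Theorems 2 and 3

*Theorem 2.* Put $\theta=\beta/\sqrt m$. We first recall the energy estimate of [1]. The optimality condition of (2) and the descent lemma give
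$$F(x^{k+1})-F(x^k)\le\beta\langle d^k_{i_k},d^{k+1}_{i_k}\rangle-(1-L/2)\|d^{k+1}\|^2.$$
By Cauchy–Schwarz, the first term on the right has conditional mean at most $\frac\theta2(\|d^k\|^2+\mathbb E_k\|d^{k+1}\|^2)$. Thus $\mathcal E_k=\mathbb E[F(x^k)+\frac\theta2\|d^k\|^2]$ satisfies
$$\mathcal E_{k+1}\le\mathcal E_k-(1-\theta-L/2)\,\mathbb E\|d^{k+1}\|^2.$$

Since $\mathbb E\|y^k-x^k\|^2=m\mathbb E\|d^{k+1}\|^2$, we obtain $\sum_k\mathbb E\delta_k^2<\infty$, and Lemma 4 applies. Summing the expectations of (8), and then those of (9), gives $\sum_k\mathcal E_k<\infty$. A summable non-increasing sequence is $o(1/k)$. ∎

*Theorem 3.* Let $\nu$ denote the growth constant after normalization. Put $u=\mathbf{prox}_{TF}z^k$. Since $\nabla F_T(z^k)\in\partial F(u)$,
$$\nu\operatorname{dist}(u)^2\le F(u)\le r_k\operatorname{dist}(u).$$
Hence $\operatorname{dist}(z^k)\le(T+1/\nu)r_k$. By (4), both $\xi_k^\infty$ and $F_T(z^k)^q$ are at most $C_\nu(\delta_k^p+r_k^p)$, where $C_\nu$ also depends on $\nu$.

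Now (11) shows that $\mathbb E\xi_k^\infty$ decays geometrically. It also gives $\mathbb E(c\delta_k^p+r_k^p)\le\mathbb E\xi_k^\infty$, so $e_k$ and $u_k$ decay geometrically. The moment bound follows from (22). The almost sure statement follows from Markov's inequality and the Borel–Cantelli lemma. ∎

## Appendix G. Proof of Lemma 8

Take $\lambda_0<1$ so small that (14) holds for all $\lambda\in(0,\lambda_0]$, with $t_+>m$ if $\beta>m$. At $\lambda=\lambda_0$, some $\varphi_j$ is negative. At $\lambda=0$ it equals one. Choose $\lambda\in(0,\lambda_0)$ at which it vanishes. Then $\varphi_\ell$ has an atom at zero, the positive atom $\varphi_1=1-\lambda$, and a negative atom by (14).

The function $\mu(s)=\mathbb E|\varphi_\ell|^s$ is convex, and $\mu(0+)<1$. We show that it exceeds one somewhere in $(0,1]$.

If $\beta>m$, put $s_1=\log m/\log t_+<1$. By (14), $\mu$ is finite on $(0,s_1)$ and tends to infinity as $s\uparrow s_1$.

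If $\beta=m$, then $t_+<m$, so $\mu$ is finite and continuous on $(0,1]$. The generating function
$$\sum_{j\ge0}\varphi_ju^j=\frac{1-\beta u}{1-(1+\beta-\lambda)u+\beta u^2}$$
converges and vanishes at $u=1/m$. Thus $\mathbb E\varphi_\ell=-(m-1)$. Since $\varphi_1>0$, we have $\mu(1)>m-1\ge1$.

In both cases $\mu(\kappa)=1$ for some $\kappa\in(0,1)$. Convexity gives $\mu<1$ on $(0,\kappa)$. ∎

## Appendix H. Proof of Lemma 9

Let $\Lambda(\epsilon)=\mathbb E\log|Z(\epsilon)|$. We will show that
$$\int_0^1\Lambda(\epsilon)\epsilon^{-1-s}\,d\epsilon\to+\infty\qquad(s\uparrow\kappa),$$
which implies the lemma. Throughout, $\kappa/2\le s<\kappa$, and constants depend only on the law of $Q$. Let $\alpha_+>0>\alpha_-$ be atoms of $Q$, and set $Q_0=0$.

The differences $D_n=a_n-a_{n-1}$ satisfy
$$D_0=-\epsilon,\qquad D_n=-Q_nD_{n-1}-\epsilon(1-Q_n)a_{n-1}.\tag{23}$$
Thus $Z$ is a polynomial of degree at most $N+1$, with $Z(0)=1$ and $Z'(0)=-W$, where
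$$W=\sum_{i=0}^N(1-Q_i)B_i,\qquad B_i=1+\sum_{j>i}\prod_{l=i+1}^j(-Q_l).$$
These sums are almost surely finite. Each $B_i$ is independent of $Q_1,\dots,Q_i$, has the law of $B_0$, and satisfies $B_i=1-Q_{i+1}B_{i+1}$.

*Step 1: absolute moments.* Put $M_s=\mathbb E|B_0|^s$. Subadditivity gives $M_s\le(1-\mathbb E|Q|^s)^{-1}<\infty$.

Let $\Pi_n=\prod_{l=1}^n(-Q_l)$. The variables $|\Pi_n|^\kappa$ have mean one and are eventually zero. Therefore $\mathbb E\sup_n|\Pi_n|^\kappa=\infty$.

Fix $t\ge1$. At the first $n$ with $|\Pi_n|>t$, write $B_0=\sum_{j<n}\Pi_j+\Pi_nB_n$. Given the past, $B_n$ takes each of the values $1$ and $1-\alpha_+$ with probability at least $c$. For at least one of these values, $|B_0|>\alpha_+t/2$. Thus
$$\mathbb P(|B_0|>\alpha_+t/2)\ge c\,\mathbb P(\sup_n|\Pi_n|>t).$$
It follows that $\mathbb E|B_0|^\kappa=\infty$. By Fatou's lemma, $M_s\to\infty$ as $s\uparrow\kappa$.

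On $\{Q_1\ne0\}$ we have $W=X-2Q_1B_1$, where $X$ depends only on $Q_2,Q_3,\dots$. The two values $Q_1=\alpha_\pm$ give values of $W$ that differ by $2(\alpha_+-\alpha_-)B_1$. Hence $\mathbb E|W|^s\ge cM_s$.

In the other direction, $|1-Q_i|^s\le2+|Q_i|^\kappa$, and
$$\sum_{i\ge0}\mathbb E\big[\mathbf 1_{\{i\le N\}}(2+|Q_i|^\kappa)\big]\le2+3\sum_{i\ge1}\mathbb P(Q\ne0)^{i-1}<\infty.\tag{24}$$
The event $\{i\le N\}$ depends only on $Q_1,\dots,Q_i$. We conclude that
$$cM_s\le\mathbb E|W|^s\le CM_s.\tag{25}$$

*Step 2: signed moments.* Let $\phi_s(w)=\operatorname{sgn}(w)|w|^s$. This function is multiplicative, and $|\phi_s(w)-\phi_s(w')|\le2|w-w'|^s$. From $B_0=1-Q_1B_1$ we get
$$\big|(1-\mathbb E\phi_s(-Q))\,\mathbb E\phi_s(B_0)\big|\le2.$$
The positive atom gives $\mathbb E\phi_s(-Q)\le1-c$. Therefore $|\mathbb E\phi_s(B_0)|\le C$.

Put $W_i=\sum_{l=0}^i(1-Q_l)B_l$, with $W_{-1}=0$, and
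$$J_{i,s}=\mathbb E[\phi_s(W_i)-\phi_s(W_{i-1})\mid Q_1,\dots,Q_i].$$
Then $|J_{i,s}|\le2(2+|Q_i|^\kappa)M_s$. Telescoping, which is justified by (24), gives
$$\mathbb E\phi_s(W)=\sum_{i\ge0}\mathbb E[\mathbf 1_{\{i\le N\}}J_{i,s}].$$

For fixed $Q_1,\dots,Q_i$, both $W_i$ and $W_{i-1}$ are affine functions of $B_i$. For fixed real $a,b$ we have $|\mathbb E\phi_s(a+bB_i)|\le2|a|^s+C|b|^s$. So $J_{i,s}$ stays bounded pointwise as $s\uparrow\kappa$, and $J_{i,s}/M_s\to0$. Dominated convergence and (24) give
$$\mathbb E\phi_s(W)=o(M_s).\tag{26}$$

*Step 3: only one root matters.* For $0<\varrho\le1$, let $\bar a_n$ and $\bar D_n$ be the maximal moduli of the polynomials $a_n$ and $D_n$ on the complex circle $|\epsilon|=\varrho$. Put
$$X_n=\mathbb E[\bar D_n^{\kappa/2}\mathbf 1_{\{n\le N\}}],\qquad Y_n=\mathbb E[\bar a_n^{\kappa/2}\mathbf 1_{\{n\le N\}}].$$
By (23) and independence,
$$X_n\le\mathbb E|Q|^{\kappa/2}\,X_{n-1}+2\varrho^{\kappa/2}Y_{n-1},\qquad Y_n\le\mathbb P(Q\ne0)\,Y_{n-1}+X_n.$$
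At $\varrho=0$ this nonnegative linear system is triangular, with spectral radius less than one. Fix $\varrho>0$ so small that the spectral radius remains less than one. Then $Y_n$ decays geometrically, and $\mathcal M=\max_{|\epsilon|=\varrho}|Z(\epsilon)|$ satisfies
$$\mathbb E[(N+1)\mathcal M^{\kappa/2}]\le\sum_n(n+1)Y_n<\infty.$$

Write $Z(\epsilon)=\prod_{j=1}^{N+1}(1+w_j\epsilon)$, with $w_j\in\mathbb C$ and $|w_1|\ge|w_2|\ge\cdots$. Then $\sum_jw_j=-W$. Jensen's formula gives
$$\prod_j\max\{1,\varrho|w_j|\}\le\mathcal M.\tag{27}$$
Hence $\mathcal M\ge1$, and $|w_j|\le\mathcal M^{1/2}/\varrho$ for $j\ge2$. Uniformly in $s$,
$$\mathbb E\sum_{j\ge2}|w_j|^s\le\varrho^{-1}\mathbb E[N\mathcal M^{\kappa/2}]\le C.\tag{28}$$

*Step 4: averaging over $\epsilon$.* Let $\psi_s(w)=|w|^s\cos(s\arg w)$, with $\arg w\in[-\pi,\pi]$. For every complex $w$,
$$\int_0^\infty\log|1+w\epsilon|\,\epsilon^{-1-s}\,d\epsilon=\frac{\pi}{s\sin\pi s}\,\psi_s(w).\tag{29}$$
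For $w>0$, this is the beta integral after an integration by parts. It extends by analytic continuation, and by continuity to the negative axis. The integral of the absolute value is at most $C_s|w|^s$ for a finite $C_s$, because
$$\log\big|1-|w|\epsilon\big|\le\log|1+w\epsilon|\le\log(1+|w|\epsilon).$$

We also have $|\psi_s(w)-\psi_s(w')|\le4|w-w'|^s$. If $|w-w'|\ge\frac12\max\{|w|,|w'|\}$, this follows from $|\psi_s(w)|\le|w|^s$. Otherwise, integrate the gradient bound $s|w|^{s-1}$ along the segment. Consequently,
$$\sum_j\psi_s(w_j)\ge\psi_s(-W)-5\sum_{j\ge2}|w_j|^s.$$

On the real line, $\psi_s(-W)=\cos^2(\pi s/2)|W|^s-\sin^2(\pi s/2)\phi_s(W)$. Since $\kappa<1$, the first coefficient stays away from zero. By (25), (26) and (28),
$$\mathbb E\sum_j\psi_s(w_j)\to+\infty\qquad(s\uparrow\kappa).$$

For each $s<\kappa$, (25) and (28) give $\mathbb E\sum_j|w_j|^s<\infty$. Fubini's theorem and (29) now show that $\Lambda$ is finite almost everywhere and that $\int_0^\infty\Lambda(\epsilon)\epsilon^{-1-s}d\epsilon\to+\infty$.

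Finally, (27) gives
$$\log|Z(\epsilon)|\le\log\mathcal M+(N+1)\log(1+\epsilon/\varrho).$$
The part of the integral over $[1,\infty)$ is therefore bounded above, uniformly in $s$. The part over $(0,1)$ must tend to $+\infty$. ∎

## Appendix I. Proof of Theorem 4

Choose $\lambda\le\gamma L/2$ as in Lemma 8. Blocks $3,\dots,m$ do not affect the first two blocks.

Divide the iterations into *phases*. The first phase begins when block 1 or 2 is first drawn. A phase that begins with one of these two blocks lasts until the other is drawn, and that draw begins the next phase.

During a phase of block 1, the quantity $x_1-\rho x_2$ is multiplied by the product of the factors $\varphi_\ell$ of its runs. The same holds for block 2. Let $Q_n$ be this product in phase $n$. By symmetry and the strong Markov property, the pairs consisting of $Q_n$ and the duration of phase $n$ are independent and identically distributed. The mean duration is $m$.

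The run lengths are independent of one another and of the sequence of run labels. Thus $Q_n$ is a product of independent copies of $\varphi_\ell$. The number of factors is independent of them, is at least one, and equals one with positive probability. Hence $Q_n$ is $\kappa$-critical.

The value $a_n$ written by phase $n$ obeys (15), where $(a_{-1},a_0)$ is $(x_1^0,x_2^0)$ in some order. Let $n_1<n_2<\cdots$ be the indices with $Q_n=0$. Since $a_{n_j}=\rho a_{n_j-1}$,
$$a_{n_{j+1}-1}=Z_j(\epsilon)\,a_{n_j-1},$$
where the $Z_j$ are independent copies of the polynomial in Lemma 9.

The initial factor $a_{n_1-1}$ is one of countably many linear forms in $(x_1^0,x_2^0)$. The value of each form at $(1,1)$ is a polynomial in $\epsilon$ that equals one at $\epsilon=0$. So all these forms are nonzero, except for countably many $\epsilon$.

By Lemma 9, we can choose $\epsilon\in(0,1)$ outside this exceptional set with $0<\Lambda(\epsilon)<\infty$. Use $\rho=1-\epsilon$ in (13). For $x^0$ outside a countable union of hyperplanes, $a_{n_1-1}\ne0$ almost surely. The strong law of large numbers then gives
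$$\frac1j\log|a_{n_j-1}|\to\Lambda(\epsilon)>0.$$

Let $k_j$ be the iteration at which phase $n_j+1$ begins. Then $\|x^{k_j}\|\ge|a_{n_j-1}|$. The strong law also gives $k_j/j\to m/\mathbb P(Q_1=0)$, so $k_{j+1}-k_j=o(j)$.

One iteration multiplies $\|x^k\|+\|x^{k-1}\|$ by at most a fixed number $H\ge1$. For $k_j\le k\le k_{j+1}$, it follows that
$$\|x^k\|+\|x^{k-1}\|\ge H^{-(k_{j+1}-k_j)}\,|a_{n_{j+1}-1}|.$$
The lower limit in the theorem is therefore at least $\Lambda(\epsilon)\,\mathbb P(Q_1=0)/m>0$. ∎
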